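# How Many Neurons Must Be Active When an Automaton Is Injected into a Recurrent Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Soda inject a finite automaton into a recurrent network designed to keep at most two state neurons active on every analog input. We ask how few neurons can be active if they must also be right, in the sense that each names an outcome of some symbolic reading of the input. Two active neurons suffice exactly when the automaton satisfies a local condition, which can be tested in polynomial time. In that case one finite sigmoidal network works on inputs of every length. Whether three suffice is undecidable, already for automata with two input symbols and four output labels. When the labels are the states themselves, the problem is undecidable for every bound from four on. The negative results hold for all continuous machines, whatever their architecture, size or settling time.

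## I Introduction

An automaton injected into a recurrent neural network (RNN) seldom receives clean symbols. In speech recognition, for instance, it is fed by a phonetic coder whose output slides from one phoneme to the next. Frasconi, Gori and Soda [1] address this with a sparse state code: one active neuron denotes a state, and two denote a transition in progress. Their Theorem 6 states that no analog input produces any other pattern.

That statement concerns the form of the pattern. It does not relate the active neurons to the symbols that the input might have stood for. Suppose we require that every active neuron name an outcome of some reading of the input. This is easy if all possible outcomes may be active together. It is essentially impossible if only one may be, since the network is continuous. Which automata allow two, as in [1], and which allow $k$?

We obtain the following classification, in which the outputs of an automaton are labels attached to its states.

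| Active neurons | Arbitrary labels | States as labels |
|---|---|---|
| $k=2$ | polynomial time | polynomial time |
| $k=3$ | undecidable | left open |
| each $k\ge4$ | undecidable | undecidable |

Section II discusses earlier work, and section III defines the problem. Section IV gives a general method for building the networks. Sections V and VI treat the cases $k=2$ and $k\ge3$. Examples and conclusions follow in sections VII and VIII. The proofs are in the Appendix.

## II Related work

Stable encodings of automata in sigmoidal networks are well understood for symbolic inputs [2]. For uncertain inputs one can propagate a distribution over the states, as in DeepDFA [3], which gives positive weight to every possible state. Strings of probability vectors and their symbolic projections are studied in [4].

The obstacle to a single active neuron is Marino's connectedness argument for metastability [5]. Metastability-containing circuits [6] and transducers [7] compute, for a prescribed encoding, the output bits on which all readings agree. In our problem the network may choose among the readings, and the issue is whether it can choose continuously.

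For a fixed input length, our question asks for the least order of a refinement of an open cover. Questions of this form govern list replicability [8] and are close to distributed agreement tasks. The solvability of such tasks is undecidable [9], [10], as is that of approximate agreement on graphs [11]. Those reductions put the difficulty in an output complex that varies with the instance. Extending a prescribed map into a fixed even-dimensional sphere is also undecidable, by Hilbert's tenth problem [12]. Theorem 3 below has a different cause. Its target is a fixed sphere, and its instances are decidable at each input length (Remark 2), so the undecidability comes from recurrence.

We borrow three techniques: barycenters in trees [13], Wrochna's simulation of rewriting by single-letter changes [14], and rounding at a common threshold, as in the Lovász extension [15]. We know of no earlier treatment of the problem for automata.

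## III Automata and ambiguous inputs

An *automaton* $\mathcal A=(Q,\Sigma,\Phi,R,\omega)$ is a deterministic finite automaton with initial state $R$ and a labelling $\omega:Q\to C$. A word $w$ has the label $f(w)=\omega(\Phi(R,w))$. The automaton is *state-labelled* if $\omega$ is the identity, and *binary* if $\Sigma=\{0,1\}$.

We write $\Delta(X)$ for the simplex of probability vectors on $X$, and $e_x$ for its vertices. The set of positive coordinates of a vector $y$ is $\operatorname{supp}y$.

**Definition 1 (Signals and readings)** *A* signal *is a sequence $U=(u(1),\dots,u(T))$ in $\Delta(\Sigma)$. A* reading *of $U$ is a word $w\in\Sigma^T$ with $w_t\in\operatorname{supp}u(t)$ for all $t$. The set of labels of the readings is $L(U)$.*

A binary input is identified with the weight it gives to the symbol 1.

**Definition 2 (Sound realizations and width)** *A* realization *is a family of continuous maps $y_T:\Delta(\Sigma)^T\to\mathbb R^C$, $T\ge1$. A label is* active *when its coordinate is positive. The realization is* sound *if, for every signal $U$, the active labels form a nonempty subset of $L(U)$. It is* $k$-hot *if at most $k$ labels are ever active together. The* width *$W(\mathcal A)$ is the least $k$ for which there is a sound $k$-hot realization.*

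In lower bounds we normalize the positive part of $y_T$. This gives a continuous map $g$ into $\Delta(C)$ whose support is the active set.

**Remark 1** For a time-warping automaton of [1], these definitions are applied to its deterministic reduction. Suppose a network is shown each input for several steps and is read after the last of them. This still defines a realization. Our lower bounds therefore hold for every choice of transition durations.

## IV Neural network model

We use the networks of [1]. Each neuron outputs $\tanh(a/2)$, where $a$ is an affine function of inputs and neuron outputs with delay 0 or 1. The zero-delay connections form no cycle. There is one output neuron for each label, and any finite number of hidden neurons.

Let $W_{\rm net}(\mathcal A)$ be the least $k$ for which such a network is a sound $k$-hot realization. Clearly $W\le W_{\rm net}$. All our networks are obtained from the following intermediate object.

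**Definition 3 (Trackers)** *A* $k$-tracker *consists of a compact polyhedron $H\subset[0,\infty)^d$, a point $h_0\in H$, continuous maps $F:H\times\Delta(\Sigma)\to H$ and $G:H\to\Delta(C)$, and a set $J(U)$ of* permitted *coordinates for each signal $U$. We require that $\operatorname{supp}h_0$ be permitted for the empty signal. Moreover, whenever $h\in H$ and $\operatorname{supp}h\subseteq J(U)$:*

1. *$\operatorname{supp}F(h,u)\subseteq J(Uu)$ for every $u$;*
2. *if $U$ is nonempty, then $\operatorname{supp}G(h)\subseteq L(U)$ and $|\operatorname{supp}G(h)|\le k$.*

These conditions survive when small coordinates of $h$ are erased. This allows a network to correct its approximation errors at every step.

**Theorem 1** *If $\mathcal A$ has a $k$-tracker, then $W_{\rm net}(\mathcal A)\le k$. The network remains sound and $k$-hot for all weights in a box with nonempty interior.*

*Proof.* See Appendix. ∎

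As in [1], the weights can thus be adapted within linear constraints.

The distribution of the state under independently drawn symbols is a $|C|$-tracker, in which the states reached by readings are permitted. Hence $W_{\rm net}\le|C|$. A tracker may also store a finite clock in one-hot form, and a bounded number of past inputs as probability vectors. For such data we permit the coordinates that are positive in the true values.

## V Two active neurons

### A The local condition

Two words of equal length are *neighbors* if they differ in one position. A *triangle* consists of three mutual neighbors. A *square* is a cyclic sequence
$$xaybz,\quad xa'ybz,\quad xa'yb'z,\quad xayb'z,$$
where $x,y,z$ are words and $a\ne a'$, $b\ne b'$ are symbols. Triangles and squares are the two-dimensional faces of $\Delta(\Sigma)^T$.

**Definition 4 (Flat automata)** *An automaton is* flat *if no triangle carries three labels, and every square that carries at least three labels has two opposite corners with the same label.*

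**Theorem 2** *The following are equivalent, and can be tested in polynomial time:*

1. *$W(\mathcal A)\le2$;*
2. *$\mathcal A$ is flat;*
3. *$W_{\rm net}(\mathcal A)\le2$.*

*Proof.* See Appendix. ∎

### B The tracker

Let $\Gamma$ be the union of the edges of $\Delta(C)$, regarded as a complete graph with edges of length one. Its universal cover $\tilde\Gamma$ is a tree.

The *type* of a word $z$ is the function $q\mapsto\omega(\Phi(q,z))$. There are finitely many types. A *table* is a map $h:\Sigma^*\to\Gamma$ that depends only on the type. It is *liftable* if its restriction to each $\Sigma^n$ has a lift to $\tilde\Gamma$ that sends neighbors to points at distance at most one.

The entry $h(z)$ is the output that the tracker would give if the clean word $z$ came next.

**Algorithm 1**

1. *Start with the table $h_0(z)=e_{f(z)}$.*
2. *On input $u$, update all entries as follows. Lift the points $h(az)$, $a\in\Sigma$, to points of $\tilde\Gamma$ at mutual distance at most one. Take their barycenter with weights $u_a$. Its projection to $\Gamma$ is the new entry at $z$.*
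3. *Output the entry at the empty word.*

## VI Three or more active neurons

### A A two-bit test

Suppose that a finite automaton assigns to each binary word $w$ one of four classes $\kappa(w)$. We read two further bits $a,b$ and output the label $\varphi(\kappa(w),a,b)$ given by

| $\kappa$ | start | goal | open | wall |
|---|---|---|---|---|
| $\varphi(\kappa,a,b)$ | $00$ | $10$ | $ab$ | $0b$ |

After an open word, the test square has four different labels. A 3-hot realization can fill it by cutting it along either diagonal. A neighboring start word forces one choice, up to homotopy, and a neighboring goal word forces the other. The choice propagates along open words, but is forgotten at a wall.

Accordingly, call a path of neighbors a *crossing* if its classes are start, open, …, open, goal, with at least one open word. We show that a crossing forces four active labels. We also show that three suffice when a finite automaton can tell the two sides of the walls apart.

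### B Undecidability

Two classes are *recursively inseparable* if no decidable set contains the first and avoids the second.

**Theorem 3** *Fix $k\ge3$. Among binary automata with $k+1$ labels, those with $W_{\rm net}\le k$ and those with $W>k$ are recursively inseparable.*

*Proof.* See Appendix. ∎

In particular, both $W\le k$ and $W_{\rm net}\le k$ are undecidable. So is the corresponding question for any class of continuous machines that includes the networks of section IV. None of the parameters can be lowered: Theorem 2 covers $k=2$, and the answer is always yes with $k$ labels or with one input symbol.

**Remark 2** For these automata each fixed length $T$ is decidable. Let $X$ be the union of the faces of $[0,1]^T$ with at most $k$ labels. Simplicial interpolation of the labels maps $X$ into the sphere $\partial\Delta(C)$, and every sound map on $X$ is linearly homotopic to this one. A sound $k$-hot map on the cube therefore exists exactly when this map is null-homotopic. Homotopy of maps between finite complexes is decidable when the target is simply connected [16].

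When the labels are the states, the automaton cannot hide the computation of $\kappa$, which must itself have small width. The one-hot and two-hot codes of [1] achieve this.

**Theorem 4** *Fix $k\ge4$. Among state-labelled binary automata, those with $W_{\rm net}\le k$ and those with $W>k$ are recursively inseparable.*

*Proof.* See Appendix. ∎

## VII Examples

Here and in the Appendix we use the Poincaré–Miranda theorem [17]. It says that continuous functions $f_1,\dots,f_r$ on $[0,1]^r$ have a common zero if each $f_j$ is nonpositive where the $j$-th coordinate is 0 and nonnegative where it is 1.

**A cyclic counter.** Count the 1s modulo $n$, with states as labels. Every square has labels $c,c+1,c+2,c+1$, so the automaton is flat. Two active neurons suffice, even on signals for which all $n$ states are possible.

**A duration counter.** Count the trailing 1s up to $n-1$, starting from 0. Take $T=n-1$ and let $v_j$ be the $j$-th input from the end. State $n-1$ is impossible when $v_j=0$, and state $j-1$ is impossible when $v_j=1$. Hence the functions $g_{n-1}-g_{j-1}$ have a common zero. On that signal all $n$ state neurons are active, so the width is $n$.

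**The example of [1].** In section VIII of [1], the three symbols send $q_2$ to three different states. The automaton is not flat, so its width is three. No choice of architecture or weights can add soundness to its two-neuron code.

## VIII Conclusions

A code with at most two active neurons can be kept faithful to an ambiguous input exactly for the flat automata. For them, examining two ambiguous positions settles all signals of all lengths. With a third active neuron, no effective criterion exists for labelled automata.

We have not settled the case $k=3$ for state-labelled automata. We also give no bounds on the number of hidden neurons, since Theorem 1 relies on universal approximation.

## Appendix

### Proof of Theorem 1

Triangulate $H$ linearly, with vertex set $V$. Barycentric coordinates give a homeomorphism $\beta$ from $H$ onto a subcomplex $K$ of $\Delta(V)$. Since $H$ is nonnegative, $\operatorname{supp}h$ is the union of the supports of the vertices in $\operatorname{supp}\beta(h)$.

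Choose $\varepsilon>0$ with $2\varepsilon<\min(1/|V|,1/|C|)$. Let $K_\varepsilon$ be the closed $\varepsilon$-neighborhood of $K$ in the maximum norm. For $z\in K_\varepsilon$, let $r(z)$ be the vector with coordinates $(z_v-\varepsilon)_+$, normalized to sum one.

Suppose $\|z-\beta(h)\|\le\varepsilon$. Some coordinate of $z$ exceeds $\varepsilon$, and none outside $\operatorname{supp}\beta(h)$ does. So $r(z)$ is defined and lies in the smallest simplex of $K$ containing $\beta(h)$. Thus $c=\beta^{-1}r$ is continuous on $K_\varepsilon$, and
$$\|z-\beta(h)\|\le\varepsilon\quad\Longrightarrow\quad\operatorname{supp}c(z)\subseteq\operatorname{supp}h.\tag{1}$$

By universal approximation [18], one sigmoidal layer followed by an affine map approximates
$$(z,u)\longmapsto\bigl(\beta F(c(z),u),\;GF(c(z),u)\bigr)$$
within $\varepsilon/2$ on $K_\varepsilon\times\Delta(\Sigma)$. Let $(z(t),\gamma(t))$ be its value at $(z(t-1),u(t))$, starting from $z(0)=\beta(h_0)$.

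Put $h_t=F(c(z(t-1)),u(t))$. By (1) and induction, $z(t)$ is within $\varepsilon$ of $\beta(h_t)$, and $\operatorname{supp}h_t$ is permitted for the signal read so far. Give the output neuron of label $i$ the activation $\gamma_i(t)-\varepsilon$. It is inactive if $G(h_t)_i=0$, and active if $G(h_t)_i\ge1/|C|$. The realization is therefore sound and $k$-hot.

The affine map defining $z$ is absorbed into the delay-one weights of the hidden layer. One more neuron, with no incoming connections and a nonzero initial value, supplies $z(0)$.

Finally, all inputs and neuron outputs are bounded. A sufficiently small change of the weights therefore adds less than $\varepsilon/2$ to the error of each step, and the induction is unaffected. ∎

### Proof of Theorem 2

The implication $3\Rightarrow1$ is immediate.

The triples of states that occur on triangles can be found by graph search in $Q^3$. For squares, first find the pairs $(\Phi(R,xay),\Phi(R,xa'y))$, then apply $b,b'$ and search in $Q^4$. So flatness can be tested in polynomial time.

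The labels around a triangle or square form a closed walk in $\Gamma$, possibly with pauses. With at most two labels the walk is null-homotopic. With more, it is null-homotopic only when it has the form $p,q,p,r$, up to rotation. Thus flatness says that all these walks are null-homotopic.

**$1\Rightarrow2$.** A sound 2-hot map $g$ takes values in $\Gamma$. It sends the edge between neighbors $w,w'$ to a path from $e_{f(w)}$ to $e_{f(w')}$ inside the segment joining them. Its restriction to the boundary of a two-dimensional face is therefore homotopic to the walk of labels. Since $g$ extends over the face, that walk is null-homotopic.

**$2\Rightarrow3$.** We show that Algorithm 1 is a 2-tracker on the set $H$ of liftable tables. The coordinates are pairs (type, label).

Distinct lifts of a point of $\Gamma$ are at distance at least three. So a point has at most one lift within distance one of a given point of $\tilde\Gamma$.

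*$H$ is a compact polyhedron containing $h_0$.* Call a tuple in $\Gamma$ *closed* if it has lifts whose cyclically consecutive distances are at most one. A liftable table sends every pair of neighbors, every triangle and every square to a closed tuple.

Conversely, suppose a table has this property. Join the images of neighbors by their unique shortest paths. The boundary of every two-dimensional face then has null-homotopic image, so the map extends to the 2-skeleton of $\Delta(\Sigma)^n$. This skeleton is simply connected, so the map lifts, and the table is liftable. In particular, flatness gives $h_0\in H$.

Up to deck transformations, the lifts of closed $j$-tuples lie in finitely many products of edges of $\tilde\Gamma$. Distances are piecewise affine on each product. So the closed $j$-tuples form a compact polyhedron. Since there are finitely many types, $H$ is defined by finitely many such conditions.

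*The update is a continuous map into $H$.* The barycenter of points $y_a$ with weights $u_a$ minimizes $\sum_a u_a\,d(\cdot,y_a)^2$. We use three facts valid in any complete CAT(0) space, and hence in $\tilde\Gamma$ [13, sections 4 and 6]:

- the barycenter exists and is unique, so it commutes with isometries;
- it lies in the closed convex hull of the points of positive weight;
- the distance between two barycenters is at most the $L^1$-Wasserstein distance between the measures.

The lifts in step 2 exist because $h$ is liftable. They are unique up to a common deck transformation, so the new entry is well defined. It depends only on the type of $z$, which determines the types of the words $az$. Locally the lifts can be chosen continuously in $h$, so the third fact gives continuity.

Let $\tilde h$ be a lift on $\Sigma^{n+1}$ witnessing liftability. The barycenters of the families $(\tilde h(az))_a$ lift the new table on $\Sigma^n$. For neighbors $z,z'$, their distance is at most
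$$\sum_a u_a\,d\bigl(\tilde h(az),\tilde h(az')\bigr)\le1.$$
So the new table is liftable.

*Soundness.* After a signal $U$, permit the label $c$ at the type of $z$ if $c=f(wz)$ for some reading $w$ of $U$.

In a tree, the convex hull of a finite set is the union of the segments between its points. Here these segments have length at most one. Such a segment either lies in one edge, or has its ends in the interiors of two adjacent edges. In both cases, after projection, the support of each of its points lies in the union of the supports of its ends. Hence
$$\operatorname{supp}F(h,u)(z)\subseteq\bigcup_{a\in\operatorname{supp}u}\operatorname{supp}h(az).$$
This gives condition 1 of Definition 3. Condition 2 is the case of empty $z$. Theorem 1 completes the proof. ∎

### Lemmas for Theorems 3 and 4

We use deterministic Turing machines whose tape is infinite to the left. A machine starts in state $q_0$ on the rightmost cell of a blank tape, moves at every step, and never writes the blank $\square$. If this run halts, it does so on the rightmost cell, scanning $\#$, in state $q_{\rm acc}$ or $q_{\rm rej}$. It is classical that the accepting and the rejecting machines are recursively inseparable.

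**Lemma 1** *From a machine $M$ one can construct a finite automaton computing a classification $\kappa$ of binary words such that:*

1. *if $M$ accepts, there is a crossing;*
2. *if $M$ rejects, some finite automaton assigns signs to the non-wall words so that start words are positive, goal words are negative, and neighboring non-wall words have the same sign.*

*Proof.* The *plain letters* are the tape symbols and the pairs (state, tape symbol). A configuration is a plain word with exactly one pair. The steps of $M$ are given by finitely many rules $\rho:\alpha\beta\to\alpha'\beta'$, with one pair on each side and $\alpha',\beta'\ne\square$. Put $\mathsf g=(q_{\rm acc},\#)$.

*Single-letter changes.* Form an alphabet $\Theta$ by adding a letter $\mathsf s$ and, for each rule, letters $X_\rho,Y_\rho,Z_\rho$. The *switches* are the unordered pair $\{\mathsf s,(q_0,\square)\}$ and the edges of the walks
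$$\alpha-X_\rho-Y_\rho-\alpha',\qquad\beta-Z_\rho-\beta'.$$
A nonempty word over $\Theta$ is *legal* if:

- every $\square$ or $\mathsf s$ is either first or preceded by $\square$;
- every $X_\rho$ is followed by $\beta$ or $Z_\rho$;
- every $Y_\rho$ is followed by $Z_\rho$ or $\beta'$;
- every $Z_\rho$ is preceded by $X_\rho$ or $Y_\rho$.

These are conditions on the first letter, on consecutive pairs, and on the last letter.

Define a projection $\pi$ from legal words to plain words. It fixes plain letters, and sends $\mathsf s$ to $(q_0,\square)$, $X_\rho$ to $\alpha$, and $Y_\rho$ to $\alpha'$. It sends $Z_\rho$ to $\beta$ after $X_\rho$, and to $\beta'$ after $Y_\rho$.

Suppose two legal words differ by a switch at one position. If the switch is $\{X_\rho,Y_\rho\}$, their projections differ by the rule $\rho$. Otherwise their projections agree. Indeed, when $X_\rho$ or $Y_\rho$ is exchanged with a plain letter, the next letter cannot be $Z_\rho$. When $Z_\rho$ is exchanged with a plain letter, the preceding letter forces that plain letter to be the image of $Z_\rho$.

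If $M$ accepts, then for large $n$ a sequence of switches leads from $\square^n\mathsf s$ to a word ending in $\mathsf g$. Each step of $M$ is performed as
$$\alpha\beta,\quad X_\rho\beta,\quad X_\rho Z_\rho,\quad Y_\rho Z_\rho,\quad Y_\rho\beta',\quad\alpha'\beta'.$$
The blanks always form a prefix, and all these words are legal.

If $M$ rejects, let $P$ be the set of configurations that lead to its halting configuration, with leading blanks ignored. The length without leading blanks never decreases along a run. Hence $P=\square^*P_0$ for a finite set $P_0$. By determinism, $P$ is closed under the rules in both directions. So $\pi^{-1}(P)$ is regular and closed under switches between legal words. It contains all legal words ending in $\mathsf s$, since these have the form $\square^n\mathsf s$. It contains none ending in $\mathsf g$.

*Binary coding.* Regard a block of $N=|\Theta|$ bits as a subset of $\Theta$. A *code* is a singleton or a switch. A *selection* from a sequence of codes picks one letter from each.

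A nonempty sequence of codes is *admissible* if no two consecutive codes both have size two, and every selection satisfies the conditions on the first letter and on consecutive pairs. It is *complete* if, in addition, its last code contains no $X_\rho$ or $Y_\rho$.

A binary word that is not a complete sequence is a wall. A complete sequence has class start if its last code is $\{\mathsf s\}$, goal if it is $\{\mathsf g\}$, and open otherwise. A finite automaton computes this classification.

A switch between legal words takes two bit flips, passing through a complete sequence. So acceptance gives a path of non-wall neighbors from a start word to a goal word. A shortest such path is a crossing, because $\{\mathsf s\}$ and $\{\mathsf g\}$ differ in two bits.

Suppose that $M$ rejects. The selections of a complete sequence are legal and connected by switches. So either all or none lie in $\pi^{-1}(P)$. Call the sequence positive in the first case and negative in the second. Neighboring complete sequences share a selection, and so have the same sign. A finite automaton computes the sign by following one selection. ∎

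In the rejecting case there are five *refined classes*: start, open$^+$, wall, open$^-$ and goal. The readings of a signal are connected through neighbors. So the set $S$ of their refined classes satisfies:

$$\text{if } S \text{ contains classes of both signs, then it contains wall.}\tag{2}$$

**Lemma 2** *Let $\kappa_0,\dots,\kappa_\ell$ be the classes along a crossing, and let $r\ge0$. Let $g(z,a,b,v_1,\dots,v_r)$ be a continuous map from $[0,\ell]\times[0,1]^{2+r}$ to the distributions on the base labels $00,01,10,11$ and extra labels $1,\dots,r$. Suppose that:*

1. *each base label of positive weight equals $\varphi(\kappa_i,a',b')$ for some $i$ with $|i-z|<1$ and some readings $a',b'$ of $a,b$;*
2. *$g_j=0$ when $v_j=0$, and all base labels have weight zero when $v_j=1$.*

*Then all $4+r$ labels have positive weight at some point.*

*Proof.* Let $[x]=\min(1,\max(0,x))$. For $(\zeta,\xi,\eta)\in[0,1]^3$, substitute
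$$a=[3\xi-1],\qquad b=[3\eta-1],\qquad z=(1-\zeta)(1-d)+\zeta(\ell-1+d),$$
where $d=[3\min(\xi,\eta,1-\xi,1-\eta)]$. Consider the following functions of $(\zeta,\xi,\eta,v)$:
$$\begin{aligned}
f_1&=\min(g_{01},g_{10})-\min(g_{00},g_{11}),\\
f_2&=g_{10}+g_{11}-g_{00}-g_{01},\\
f_3&=g_{01}+g_{11}-g_{00}-g_{10},\\
f_{3+j}&=g_j-g_{00}.
\end{aligned}$$

If $\xi$ or $\eta$ is 0 or 1, then $d=0$ and $1\le z\le\ell-1$, so only the class open occurs. This gives the Poincaré–Miranda signs for $f_2$ and $f_3$. Hypothesis 2 gives them for $f_{3+j}$.

Let $\zeta=0$, so that $z=1-d$. If $d=1$, the only possible base label is $00$. If $d<1$, then $(a,b)$ lies on a side of the square, and the possible base labels are among $00$ and the two ends of that side. In neither case are both $01$ and $10$ possible, so $f_1\le0$. In the same way, $00$ and $11$ are not both possible when $\zeta=1$, so $f_1\ge0$ there.

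The functions therefore have a common zero. At that point $f_2=f_3=0$ gives $g_{00}=g_{11}$ and $g_{01}=g_{10}$. The remaining equations make all $4+r$ weights equal. ∎

**Lemma 3** *There is a continuous map $\Psi(p,a,b)$ into $\Delta(\{0,1\}^2)$, defined for distributions $p$ on refined classes and $a,b\in[0,1]$, whose values have at most three positive coordinates. If $S\supseteq\operatorname{supp}p$ satisfies (2), then each label in $\operatorname{supp}\Psi(p,a,b)$ equals $\varphi(\kappa,a',b')$ for some $\kappa\in S$ and some readings $a',b'$ of $a,b$.*

*Proof.* Let $\delta$ be the mass of the positive classes minus that of the negative classes. Put $\alpha=\min(p_{\rm start},\delta)$ if $\delta\ge0$, and $\alpha=\min(p_{\rm goal},-\delta)$ if $\delta\le0$. Put $\beta=|\delta|-\alpha$.

Consider the nonnegative measures on $\{0,1\}^2$ of total mass $1-\alpha$ that give mass $A=\beta a$ to first bit 1, and mass $B=(1-\alpha)b$ to second bit 1.

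- If $\delta\ge0$, take the one with mass $\min(A,B)$ at $11$. It vanishes at $01$ or at $10$. Add mass $\alpha$ at $00$.
- If $\delta\le0$, take the one with mass $(A+B-1+\alpha)_+$ at $11$. It vanishes at $00$ or at $11$. Add mass $\alpha$ at $10$.

This defines $\Psi$, and at most three coordinates are positive. At $\delta=0$ both rules give $(1-b)e_{00}+be_{01}$, so $\Psi$ is continuous.

The added mass is positive only if $S$ contains start or goal, respectively. In the remaining measure, the second bit is always a reading of $b$. First bit 1 occurs only if $a>0$ and $\beta>0$, and $\beta>0$ implies that $S$ contains an open class.

First bit 0 has mass $\beta(1-a)+(1-|\delta|)$. If the first term is positive, then $S$ contains an open class and 0 is a reading of $a$. If the second is positive, then $p$ gives weight to wall or to both signs, so $S$ contains wall by (2). In every case the label has the required form. ∎

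### Proof of Theorem 3

First let $k=3$. Given $M$, construct an automaton $\mathcal A$ with $f(wab)=\varphi(\kappa(w),a,b)$. Words of length less than two get the label $00$.

Suppose $M$ accepts. Interpolate a crossing $w_0,\dots,w_\ell$ linearly to signals $w(z)$, $0\le z\le\ell$. On the signals $w(z)\,a\,b$, every sound realization satisfies the hypotheses of Lemma 2 with $r=0$. Hence $W(\mathcal A)=4$.

Suppose $M$ rejects, and let $\mathcal D$ be an automaton computing the refined class. The tracker stores the last two inputs $a,b$, and the distribution of the state of $\mathcal D$ on the earlier inputs, drawn independently. It outputs $e_{00}$ at the first step. Afterwards it outputs $\Psi(p,a,b)$, where $p$ is the induced distribution of the refined class. By (2) and Lemma 3 this is a 3-tracker, so $W_{\rm net}(\mathcal A)\le3$.

For $k=3+r$, we *pad* the automaton with $r$ initial bits. If the first 1 among them is at position $j$, the automaton enters an absorbing state with a new label $j$. If all are 0, it starts $\mathcal A$. The waiting states have the label $00$.

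In the accepting case, use the initial inputs as the variables $v_j$ of Lemma 2. This gives $W=4+r$.

In the rejecting case, the tracker also stores the $v_j$. It gives weight $v_j\prod_{i<j}(1-v_i)$ to label $j$. The remaining weight goes to its former output, or to the label of the all-zero word during the first $r$ steps. At most $r$ more labels become active, so $W_{\rm net}\le3+r$.

A decidable separation of the automata would thus separate the accepting machines from the rejecting ones. ∎

### Proof of Theorem 4

First let $k=4$.

**The automaton.** The input is divided into rounds of $N+4$ bits: a block, two marker bits $m_1,m_2$, and two test bits $a,b$. Every state records the position in the round, which we omit from the notation. A round begins with the previous code $B$ or with a dead state $\bot$. Initially $B$ is a dummy singleton, which may be followed by any code allowed in first position.

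1. Inside the block, the state is the *window* $(B,D)$, where $D$ is the part of the new block read so far. It becomes $\bot$ if $|B|+|D|>3$. The state $\bot$ remains $\bot$.
2. At the end of the block, the state becomes $D$ if $D$ may follow $B$ in an admissible sequence, and $\bot$ otherwise. This state determines a class as in Lemma 1, with $\bot$ counted as wall.
3. The bit $m_1$ is appended to the state.
4. If $m_1+m_2=0$, the state of step 2 is restored. If the sum is 1, the state becomes $\bot$. If it is 2, the state becomes the *test state* named after the class.
5. Other states ignore $a$ and $b$. Among test states, $a=0$ changes open to wall, and $a$ has no other effect. Then $b$ sends start, goal, open and wall to the states $00$, $10$, $1b$ and $0b$, respectively. These four states act as $\bot$ in the next round.

**The accepting case.** Feed the interpolated crossing into the blocks. Set all marker and test bits to 0, except in the last round. There use the marker $(1,1-v_1)$ and the test inputs $a,b$.

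The possible final states are the four base states and $\bot$. The state $\bot$ is impossible when $v_1=0$ and certain when $v_1=1$. Lemma 2 with $r=1$ gives $W\ge5$.

**The rejecting case.** Run $\mathcal D$ on the block bits only. An *enriched state* is either $\bot$ or a code together with a state of $\mathcal D$.

At the beginning of a round, the tracker holds a distribution $h$ on enriched states whose codes form a chain under inclusion. Such distributions form a union of faces of a simplex. We permit the enriched states reached by readings, counting the four base states as $\bot$. During the round, the tracker keeps $h$ and stores the clock and the inputs of the round. Its outputs are as follows.

*During the block.* Fix an order of the enriched states that puts $\bot$ first and smaller codes before larger ones. Draw $\theta$ uniformly from $(0,1)$. Take the $\theta$-quantile of $h$, and read the block input $u_i$ as 1 exactly when $\theta>1-u_i$. Output the law of the resulting state of the automaton.

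This law is continuous in $h$ and the inputs. It involves only states in $\operatorname{supp}h$ and readings of the inputs. Both $B$ and $D$ increase with $\theta$, and a window has total size 1, 2 or 3. So at most three windows occur, which makes at most four states with $\bot$.

At the end of the block, the same experiment gives a distribution $h'$ on enriched states. Its codes again form a chain. Its marginal $\bar h$ on the states of the automaton therefore has at most three atoms, namely two codes and $\bot$.

*After $m_1$.* Couple $\bar h$ with $m_1$ by a common threshold, using a fixed order of the states. At most one atom is split, so at most four states occur.

*After $m_2$, $a$ and $b$.* Put
$$\lambda_0=(1-m_1-m_2)_+,\qquad\lambda_2=(m_1+m_2-1)_+,\qquad\lambda_1=1-\lambda_0-\lambda_2.$$
Then $\lambda_0\lambda_2=0$, and $\lambda_j>0$ only if the marker has a reading with sum $j$. Output
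$$\lambda_0\bar h+\lambda_1e_\bot+\lambda_2\tau.$$
This is sound and has at most four atoms, provided that $\tau$ has at most three atoms, all possible after the marker $11$. We choose $\tau$ as follows.

- After $m_2$, let $\tau$ be the law of the class under $\bar h$. It omits start or goal, because $\{\mathsf s\}$ and $\{\mathsf g\}$ are incomparable.
- After $a$, move the fraction $1-a$ of the mass of open to wall. Start or goal is still omitted.
- After $b$, let $\tau=\Psi(p,a,b)$, where $p$ is the law of the refined class under $h'$.

For the last choice we must check (2) for the refined classes that are possible at the end of the block. A signed class can only come from a reading in which all earlier markers are $00$. Given two such readings of opposite signs, change the block bits of one into those of the other, one at a time. All intermediate words are readings, and by Lemma 1 one of them is a wall. So Lemma 3 applies.

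The next round begins with $\lambda_0h'+(1-\lambda_0)e_\bot$. Its codes form a chain. Its support is permitted, because $\lambda_0<1$ only if the marker has a nonzero reading. We have obtained a 4-tracker, so $W_{\rm net}\le4$.

**Larger $k$.** Pad with $k-4$ initial bits as in the proof of Theorem 3, with each new state as its own label. In the accepting case, Lemma 2 with $r=k-3$ gives $W\ge k+1$. In the rejecting case, the padded tracker gives $W_{\rm net}\le k$. ∎
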